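\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\regret}{\mathbf{regret}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Square-Root Regret and Last-Iterate Convergence with REINFORCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
REINFORCE is the simplest policy gradient method, but its worst-case guarantees
have remained far from the statistical limit. For soft-max policies with
log-barrier regularization, Zhang, Kim, O'Donoghue and Boyd proved a regret bound
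of $\tilde O(N^{5/6})$ over $N$ episodes. We show that the same update, with one
trajectory per step and a different choice of hyper-parameters, has regret
$O(\sqrt N\log^3N)$. The exponent $1/2$ is optimal. More strongly, with high
probability the $n$-th policy is $O(n^{-1/2}\log^3 n)$-optimal for every $n$ at
once, and the same rate holds almost surely. The constants are explicit and
polynomial, and involve no reward gap and no quantity that depends on the path of
the algorithm. The proof does not go through stationary points. It shows that the
value of each state is almost monotone along the iterates, and that every long
enough window of episodes does the work of one step of value iteration.
\end{abstract}

\section{Introduction}
This paper determines, up to logarithmic factors, how slowly the worst-case regret
of the REINFORCE algorithm \cite{williams} can be made to grow with the number of
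episodes. We consider a finite discounted Markov decision process (MDP), a
soft-max policy and a log-barrier regularizer. After each sampled trajectory, the
algorithm takes one Euclidean stochastic gradient step. It uses no preconditioner,
momentum, critic, importance weights or exploration bonus.

The closest earlier work is that of Zhang, Kim, O'Donoghue and Boyd \cite{zkob},
whose setting we adopt. They proved an anytime high probability regret bound of
$\tilde O(N^{5/6})$. This gives an average sub-optimality of $\epsilon$ after
$\tilde O(\epsilon^{-6})$ episodes, and they note that
$\tilde O(\epsilon^{-4})$ episodes suffice for the best iterate. Later analyses of
the log-barrier method give $\tilde O(\epsilon^{-6})$ in expectation \cite{yuan},
$\tilde O(\epsilon^{-4.5})$ once momentum and importance weights are added
\cite{ding}, and a gap-dependent $O(\epsilon^{-5})$ for bandits \cite{cesani}.
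None of these rates applies to the last iterate. Labbi et al.\ \cite{labbi} name
this as a drawback of the log-barrier, and they obtain polynomial last-iterate
bounds by giving up the soft-max. The faster rates that we know of for vanilla
stochastic soft-max policy gradient are asymptotic, or depend on reward gaps, on
the smallest probability given to an optimal action during the run, or on
exponentially large constants. Appendix~\ref{app:related} has more details.

The worst-case analyses above count the episodes in which the gradient of the
regularized objective is large. The count is based on the increase of a single
scalar objective, so it cannot rule out that a given policy is poor. We instead
follow the whole value vector and the individual logits.

\subsection{Contribution}
Let $S$ and $A$ be the numbers of states and actions, $\gamma$ the discount factor
and $\rho$ the initial distribution. Let
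$\kappa=\min\{1/\min_s\rho(s),\,S\|d_\rho^{\pi^\star}/\rho\|_\infty\}$, where
$\|d_\rho^{\pi^\star}/\rho\|_\infty$ is the usual distribution mismatch
coefficient. We prove that with high probability, for all $n$ and $N$, REINFORCE
satisfies
\[
F^\star-F(\pi_{\theta^n})=\tilde O\Big(\frac{\kappa A^3}{(1-\gamma)^{9/2}\sqrt n}\Big),
\qquad
\regret(N)=\tilde O\Big(\frac{\kappa A^3\sqrt N}{(1-\gamma)^{9/2}}\Big).
\]
The regret exponent thus drops from $5/6$ to the optimal value $1/2$, and
\emph{every} iterate after $\tilde O(\epsilon^{-2})$ episodes is
$\epsilon$-optimal. As in \cite{zkob}, the hyper-parameters do not depend on
$\rho$, on $N$ or on the confidence level, and bounded baselines and fixed
mini-batches are allowed. Without a baseline, the post-processing step of
\cite{zkob} can be deleted, which leaves plain stochastic gradient ascent. To our
knowledge, these are the first $\tilde O(\sqrt N)$ regret bound and the first
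last-iterate rate with polynomial, gap-free constants for vanilla stochastic
soft-max policy gradient in general finite MDPs.

\section{Problem setting and preliminaries}

\subsection{Problem setting}
The MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$
of size $A\ge2$, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$
and a discount factor $\gamma\in(0,1)$. We write $h=1/(1-\gamma)$. As in
\cite{zkob}, the initial distribution satisfies $\rho_{\min}=\min_s\rho(s)>0$.
Logarithms are natural unless a base is shown.

For a stationary policy $\pi$, let $V^\pi$ and $Q^\pi$ be the discounted value and
action-value functions, which take values in $[0,h]$. Let
$\Adv^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. The objective is $F(\pi)=\rho^TV^\pi$. We fix
a policy $\pi^\star$ that is optimal in every state, and write
$V^\star=V^{\pi^\star}$ and $F^\star=F(\pi^\star)$. For a state $z$ and a
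distribution $\nu$ on $\mathcal S$, define
\[
m_z^\pi(s)=\sum_{t\ge0}\gamma^t\,\prob_\pi(s_t=s\mid s_0=z),\qquad
m_\nu^\pi=\sum_z\nu(z)m_z^\pi,\qquad d_\nu^\pi=m_\nu^\pi/h .
\]
Then $d_\nu^\pi$ is a probability vector, and $m_\rho^\pi\ge\rho$ component-wise.
Our bounds depend on $\rho$ only through
\[
\kappa_\nu=\min\big\{1/\rho_{\min},\ S\,\|d_\nu^{\pi^\star}/\rho\|_\infty\big\}\ \ge S,
\qquad \kappa=\kappa_\rho .
\]
We will use the performance difference lemma \cite{kl}:
\begin{equation}\label{pdl}
V^{\pi'}(z)-V^\pi(z)=\sum_s m_z^{\pi'}(s)\sum_a\pi'(a|s)\Adv^\pi(s,a).
\end{equation}

\subsection{Vanilla policy gradient method and REINFORCE algorithm}
The agent knows neither $p$ nor $r$. In each episode it draws $s_0\sim\rho$ and
follows a parametrized policy $\pi_\theta$ up to a finite horizon. From this
trajectory it forms an estimate $g$ of $\nabla_\theta F(\pi_\theta)$. It then takes
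a stochastic ascent step on the surrogate objective
$L_\lambda(\theta)=F(\pi_\theta)+\lambda R(\theta)$, where $R$ is a known
regularizer. REINFORCE is the choice of $g$ given in \S\ref{sec:reinforce}.

\subsection{Phased learning and performance criteria}
\paragraph{Phased learning.}
Following \cite{zkob}, we group the episodes into phases $l=0,1,\dots$ of doubling
length $T_l=2^{l+1}$. Episode $k$ of phase $l$ has overall index $n=T_l-2+k$, so
\begin{equation}\label{index}
T_l\le n+2<2T_l .
\end{equation}
We write $\theta^n=\theta^{l,k}$ for $0\le k<T_l$. Algorithm~\ref{alg} is the
phased method of \cite{zkob} with one change. Their post-processing step raises
every action probability to at least $1/(2A)$, which can undo a constant fraction
of what has been learned. Ours raises it only to $1/(AT_l)$.

\begin{algorithm}[h]
\caption{\textbf{Phased Policy Gradient Method}}\label{alg}
\begin{algorithmic}[1]
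\STATE {\bfseries Input:} parameter $\tilde\theta^0$, step-sizes $\alpha^l$,
regularization weights $\lambda^l$, horizons $H^l$.
\FOR{phase $l=0,1,2,\dots$}
\STATE (Post-processing.) Choose $\theta^{l,0}$ with
$\pi_{\theta^{l,0}}(a|s)=(1-\frac1{T_l})\pi_{\tilde\theta^l}(a|s)+\frac1{AT_l}$.
\FOR{episode $k=0,\dots,T_l-1$}
\STATE Sample $(s_t,a_t)_{t=0}^{H^l}$ under $\pi_{\theta^{l,k}}$ and compute $g^{l,k}$.
\STATE Set $\theta^{l,k+1}=\theta^{l,k}+\alpha^l\big(g^{l,k}+\lambda^l\nabla R(\theta^{l,k})\big)$.
\ENDFOR
\STATE Set $\tilde\theta^{l+1}=\theta^{l,T_l}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Performance criteria.}
The sub-optimality under a start distribution $\nu$ is
$\gap_\nu(\theta)=\nu^T(V^\star-V^{\pi_\theta})\in[0,h]$. In particular,
$\gap_\rho(\theta)=F^\star-F(\pi_\theta)$. Regret is defined as in \cite{zkob}, and
includes the reward lost by truncating the trajectories:
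\[
\regret(N)=\sum_{n=0}^N\big(F^\star-\hat F^n\big).
\]
Here $\hat F^n$ is the expectation of $\sum_{t=0}^{H^l}\gamma^tr(s_t,a_t)$ under
$\pi_{\theta^n}$, and $l$ is the phase of episode $n$.

\section{Assumptions and REINFORCE gradients}

\subsection{Assumptions}
\begin{assumption}[Setting]\label{as:setting}
For $\theta\in\reals^{SA}$, the policy and the regularizer are
\[
\pi_\theta(a|s)=\frac{e^{\theta_{s,a}}}{\sum_{a'}e^{\theta_{s,a'}}},\qquad
R(\theta)=\frac1{SA}\sum_{s,a}\log\pi_\theta(a|s).
\]
\end{assumption}
With $\pi=\pi_\theta$, the gradients are then \cite[Lemma C.1 and \S5.2]{akl}
\begin{equation}\label{grad}
\frac{\partial V^{\pi_\theta}(z)}{\partial\theta_{s,a}}=m_z^\pi(s)\pi(a|s)\Adv^\pi(s,a),
\qquad
\frac{\partial R(\theta)}{\partial\theta_{s,a}}=\frac{1-A\pi(a|s)}{SA}.
\end{equation}
We call $\bar\theta_{s,a}=\theta_{s,a}-\frac1A\sum_{a'}\theta_{s,a'}$ the
\emph{centered logits}. By the AM--GM inequality,
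\begin{equation}\label{amgm}
\pi_\theta(a|s)\le e^{\bar\theta_{s,a}}/A .
\end{equation}
Let $\Expect_{l,k}$ denote expectation given everything that precedes episode $k$
of phase $l$.

\begin{assumption}[Policy gradient estimator]\label{as:est}
There is a constant $G\ge2h^2$ such that the following hold almost surely for all
$l$ and $k$, with $g=g^{l,k}$ and $\pi=\pi_{\theta^{l,k}}$.
\begin{enumerate}
\item[(i)] $\|g\|_1\le G$, and $\sum_ag_{s,a}=0$ for every $s$.
\item[(ii)] $\Expect_{l,k}(v^Tg)^2\le G^2\sum_{s,a}d_\rho^\pi(s)\pi(a|s)v_{s,a}^2$
for every $v\in\reals^{SA}$.
\item[(iii)] $\|\Expect_{l,k}\,g-\nabla_\theta F(\pi_{\theta^{l,k}})\|_\infty\le T_l^{-1/2}$,
and $h\gamma^{H^l}\le T_l^{-1/2}$.
\end{enumerate}
\end{assumption}
Condition (ii) says that rarely visited coordinates receive little noise. It lets
us charge the noise to the drift in each direction separately.

\subsection{REINFORCE gradient estimations}\label{sec:reinforce}
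We use the same estimator as \cite{zkob}. For a fixed $\beta\in(0,1)$ and a
baseline $b:\mathcal S\to\reals$, it is
\begin{equation}\label{reinforce}
g^{l,k}=\sum_{t=0}^{\lfloor\beta H^l\rfloor}\gamma^t\big(\widehat Q_t-b(s_t)\big)
\nabla_\theta\log\pi_{\theta^{l,k}}(a_t|s_t),\qquad
\widehat Q_t=\sum_{t'=t}^{H^l}\gamma^{t'-t}r(s_{t'},a_{t'}).
\end{equation}
The baseline may depend on earlier episodes, but not on the current one.

\begin{lemma}\label{lem:reinforce}
Let Assumption~\ref{as:setting} hold, let $|b(s)|\le B$ throughout, and let
\begin{equation}\label{horizon}
H^l\ge\frac{\log_{1/\gamma}(2h^2\sqrt{T_l})}{\min\{\beta,1-\beta\}}\qquad(l\ge0).
\end{equation}
Then the estimator \eqref{reinforce} satisfies Assumption~\ref{as:est} with
$G=2h(h+B)$.
\end{lemma}
All proofs are in the appendix.

\section{Main convergence results}

\subsection{Preliminary tools}
\paragraph{Curvature of the value of a single state.}
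The first tool bounds the linearization error of each $V^{\pi_\theta}(z)$ by its
own gradient, with an absolute constant.

\begin{lemma}\label{lem:expand}
Under Assumption~\ref{as:setting}, for every state $z$ and all
$\theta,v\in\reals^{SA}$ with $\|v\|_1\le1/6$,
\[
\big|V^{\pi_{\theta+v}}(z)-V^{\pi_\theta}(z)-v^T\nabla_\theta V^{\pi_\theta}(z)\big|
\le4\,\|\nabla_\theta V^{\pi_\theta}(z)\|_\infty\|v\|_1^2 .
\]
\end{lemma}
This is a non-uniform smoothness property in the sense of Mei et al.\
\cite{mei21}. The form above involves neither the horizon nor a mismatch
coefficient, so it can be used for a single start state.

\paragraph{Charging noise to drift.}
The second tool is a standard Freedman-type inequality (cf.\
\cite[Theorem 1]{beygelzimer}).

\begin{lemma}\label{lem:freedman}
Let $t,\iota>0$, and let $Y_i,\dots,Y_{j-1}$ be martingale differences with
$|Y_k|\le1/t$. Write $\Expect_k$ for expectation given the past of $Y_k$. Then, with
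probability at least $1-e^{-\iota}$,
\[
\sum_kY_k\ge-t\sum_k\Expect_kY_k^2-\iota/t .
\]
\end{lemma}

\paragraph{Windows of episodes as value iteration.}
We outline how the tools are used, ignoring logarithms and problem constants.
Suppose that the step-size and the regularization weight both have order $\eta$.
Lemmas~\ref{lem:expand} and~\ref{lem:freedman} show that over $K$ episodes no state
loses more than $\eta+\eta^3K$ in value. The barrier bounds the centered logits
from below, and hence also from above, because they sum to zero. On the other hand,
while an action has advantage larger than order $\eta$, the barrier raises its
logit by about $\eta^2$ per episode, however small its probability is. So in every
window of $\eta^{-2}$ episodes, each action has advantage $O(\eta)$ at some moment.
These moments differ from action to action, but almost-monotonicity lets us combine
them. The result is that each window performs a Bellman update with error
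$O(\eta)$.

\subsection{Regret analysis}
\paragraph{Single phase analysis.}
The next theorem says that a phase never does much harm, and that a long enough
phase ends near the optimum.

\begin{theorem}\label{thm:phase}
Let Assumptions~\ref{as:setting} and~\ref{as:est} hold. Fix a phase $l$ and
$\delta\in(0,1)$, and let $T=T_l$. Suppose that $\alpha^l=\eta/G$ and
$\lambda^l=SG\eta$, and that for some number $\omega$,
\[
\frac{4A}{G\sqrt T}\le\eta\le\frac1{8S},\qquad \omega\ge\log\frac3\eta,\qquad
\min_{s,a}\bar\theta^{l,0}_{s,a}\ge-\omega .
\]
Put $\iota=\log(2SAT^2/\delta)$ and
$\cE_\nu=G\eta\,(342\,\kappa_\nu A^2h^2\omega^2+5h\iota)$. Then, given the history
before the phase, with probability at least $1-\delta$ the following hold for all
distributions $\nu$:
\begin{align}
\gap_\nu(\theta^{l,K})&\le\gap_\nu(\theta^{l,0})+\cE_\nu
&&\text{for all }0\le K\le T,\label{noharm}\\
\gap_\nu(\theta^{l,K})&\le\cE_\nu
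&&\text{for all }6A^2h\omega^2/\eta^2\le K\le T.\label{progress}
\end{align}
\end{theorem}

\paragraph{Overall regret bound.}
We take $\eta$ just large enough for \eqref{progress} to apply at the end of the
phase:
\begin{equation}\label{schedule}
\eta_l=\min\Big\{\frac1{8S},\ \frac{3A\sqrt h\,\log T_l}{\sqrt{T_l}}\Big\},\qquad
\alpha^l=\frac{\eta_l}G,\qquad \lambda^l=SG\eta_l .
\end{equation}
The regularization weight thus decays roughly as $T_l^{-1/2}$, compared with
$T_l^{-1/6}$ in \cite{zkob}. Define
\[
\Lambda_\nu(n,\delta)=6000\,\kappa_\nu A^3Gh^{5/2}\log^3(n+2)
+85\,AGh^{3/2}\log(n+2)\log(1/\delta).
\]

\begin{theorem}[Last iterate and regret]\label{thm:main}
Let Assumptions~\ref{as:setting} and~\ref{as:est} hold, and run
Algorithm~\ref{alg} from any $\tilde\theta^0$ with the schedule \eqref{schedule}.
For each $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n,N\ge0$
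and all distributions $\nu$,
\begin{equation}\label{main}
\gap_\nu(\theta^n)\le\frac{\Lambda_\nu(n,\delta)}{\sqrt{n+2}},\qquad
\regret(N)\le2\Lambda_\rho(N,\delta)\sqrt{N+2}.
\end{equation}
Moreover, almost surely,
\[
\limsup_{n\to\infty}\frac{\sqrt n\,\gap_\rho(\theta^n)}{\log^3n}\le C
\quad\text{and}\quad
\limsup_{N\to\infty}\frac{\regret(N)}{\sqrt N\log^3N}\le2C,
\quad\text{where }C=6000\,\kappa A^3Gh^{5/2}.
\]
In particular, for REINFORCE as in Lemma~\ref{lem:reinforce} with $B\le h$, the
regret bound in \eqref{main} is
\[
\regret(N)=O\Big(\Big(\frac{\kappa A^3\log^3N}{(1-\gamma)^{9/2}}
+\frac{A\log N\log(1/\delta)}{(1-\gamma)^{7/2}}\Big)\sqrt N\Big).
\]
\end{theorem}
Taking $\nu$ to be a point mass gives the same rate for
$\|V^\star-V^{\pi_{\theta^n}}\|_\infty$, with $1/\rho_{\min}$ in place of $\kappa$.

The better exponent is not offset by the problem constants. Up to logarithms, the
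bound of \cite{zkob} is $UN^{5/6}$, where
$U=S^2A^2h^7+\|d_\rho^{\pi^\star}/\rho\|_\infty$. It is below the trivial bound
$hN$ only if $N^{1/6}\ge U/h$. In that range,
\[
UN^{5/6}\ge U^3h^{-2}\sqrt N\ge\|d_\rho^{\pi^\star}/\rho\|_\infty S^4A^4h^{12}\sqrt N
\ge\kappa A^3h^{9/2}\sqrt N .
\]

Post-processing serves only to bound the logits from below at the start of a phase.
Without a baseline, the barrier does this by itself.

\begin{corollary}[No post-processing]\label{cor:nopp}
Let Assumption~\ref{as:setting} hold. Use \eqref{reinforce} with $b=0$, horizons
satisfying \eqref{horizon}, and the schedule \eqref{schedule} with $G=2h^2$. Start
from $\tilde\theta^0=0$, and replace line~3 of Algorithm~\ref{alg} by
$\theta^{l,0}=\tilde\theta^l$. Then all conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

Finally, the classical lower bound for bandits carries over to this setting, so no
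algorithm has a smaller worst-case exponent.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For all $A\ge2$,
$\gamma\in(0,1)$ and $N\ge A$, and every algorithm that plays one stationary policy
per episode, some MDP with $S=3$ and uniform $\rho$ (so $\kappa=3$) has
$\Expect\,\regret(N)\ge c\gamma h\sqrt{AN}$.
\end{proposition}

\section{Extension to mini-batch updates}
Suppose now that line~5 of Algorithm~\ref{alg} samples $M$ independent
trajectories, and that $g^{l,k}$ is the average of their estimates
\eqref{reinforce}. Episode $n$ is then played with iterate number
$\lfloor n/M\rfloor$, and the regret becomes
$\regret(N;M)=\sum_{n=0}^N(F^\star-\hat F^{\lfloor n/M\rfloor})$.

\begin{corollary}[Mini-batch REINFORCE]\label{cor:batch}
Under the conditions of Lemma~\ref{lem:reinforce} and the schedule
\eqref{schedule}, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
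for all $N\ge0$,
\[
\regret(N;M)\le2\Lambda_\rho(N,\delta)\sqrt{M(N+2M)} .
\]
\end{corollary}
The corresponding dependence in \cite{zkob} is $M^{1/6}(N+M)^{5/6}$.

\section{Conclusion and open problems}
With a step-size and a log-barrier weight that both decay roughly as $n^{-1/2}$,
single-trajectory REINFORCE attains the optimal regret exponent, and its last
iterate converges at the matching rate.

Several questions remain. Our optimality claim concerns only the exponent of $N$.
The logarithmic factors, the numerical constants and the dependence on $\kappa$,
$A$ and $1/(1-\gamma)$ are probably loose. Our results are for the schedule
\eqref{schedule}, and do not decide whether $N^{5/6}$ is tight for the schedule of
\cite{zkob}. Like that work, we rely on the initial distribution to cover the state
space. It would also be useful to know whether larger steps remove the factor
$\sqrt M$ in Corollary~\ref{cor:batch}, and whether any form of state-wise
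monotonicity survives function approximation.

\appendix
\section*{Appendix}
Inequalities between vectors are component-wise. For $v\in\reals^{SA}$, we write
$v_s\in\reals^A$ for the block that belongs to state $s$.

\section{Proofs for REINFORCE gradient estimations}
\subsection{Proof of Lemma~\ref{lem:reinforce}}
Write $\pi=\pi_{\theta^{l,k}}$, $H=H^l$ and
$\psi_t=\nabla_\theta\log\pi_{\theta^{l,k}}(a_t|s_t)$, so that
\begin{equation}\label{score}
(\psi_t)_{s,a}=\mathbf 1\{s=s_t\}\big(\mathbf 1\{a=a_t\}-\pi(a|s)\big).
\end{equation}

\paragraph{Boundedness.}
Each block of $\psi_t$ sums to zero, $\|\psi_t\|_1\le2$, and
$|\widehat Q_t-b(s_t)|\le h+B$. This gives (i).

\paragraph{Second moment.}
By the Cauchy--Schwarz inequality,
$(v^Tg)^2\le(h+B)^2h\sum_{t\le\beta H}\gamma^t(v^T\psi_t)^2$. Given $s_t=s$, the
expectation of $(v^T\psi_t)^2$ is the variance of $v_{s,a}$ under
$a\sim\pi(\cdot|s)$, which is at most $\sum_a\pi(a|s)v_{s,a}^2$. Hence
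\[
\Expect_{l,k}(v^Tg)^2\le(h+B)^2h^2\sum_{s,a}d_\rho^\pi(s)\pi(a|s)v_{s,a}^2,
\]
which gives (ii).

\paragraph{Bias.}
The baseline contributes zero mean, because $\psi_t$ has zero mean given $s_t$. By
the policy gradient theorem \cite{sutton},
$\nabla_\theta F=\Expect\sum_{t\ge0}\gamma^tQ^\pi(s_t,a_t)\psi_t$ along an
untruncated trajectory. Since $\|\psi_t\|_\infty\le1$, the terms with
$t>\lfloor\beta H\rfloor$ have total $\ell_\infty$ norm at most
$h^2\gamma^{\beta H}$. For $t\le\beta H$, the mean of $\widehat Q_t$ given
$(s_t,a_t)$ is within $h\gamma^{H+1-t}\le h\gamma^{(1-\beta)H}$ of
$Q^\pi(s_t,a_t)$. By \eqref{horizon}, the bias is therefore at most
\[
h^2\gamma^{\beta H}+h^2\gamma^{(1-\beta)H}\le2h^2\gamma^{\min\{\beta,1-\beta\}H}\le T_l^{-1/2}.
\]
The middle expression also bounds $h\gamma^H$. This gives (iii). \qed

\section{Proofs for convergence analysis}

\subsection{Proof of Lemma~\ref{lem:expand}}
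Let $\pi=\pi_\theta$ and $\pi'=\pi_{\theta+v}$.

\paragraph{Relative stability of occupancies.}
We first show that for all $v$, $z$ and $s$,
\begin{equation}\label{relative}
e^{-\|v\|_1}m_z^\pi(s)\le m_z^{\pi'}(s)\le e^{\|v\|_1}m_z^\pi(s).
\end{equation}
This is an entrywise perturbation bound of the kind proved by O'Cinneide
\cite{ocinneide}, and we give a direct proof. By changing one block at a time, we
may assume that $v$ is supported on the block of one state $y$. Fix $s$ and put
$f(z)=m_z^\pi(s)$. Let $\tau$ be the first time $t\ge0$ with $s_t=y$, and let
$\tau^+$ be the first such time $t\ge1$. With $\gamma^\infty=0$, the strong Markov
property gives
\[
f(z)=\Expect\Big[\sum_{t<\tau}\gamma^t\mathbf 1\{s_t=s\}\,\Big|\,s_0=z\Big]
+\Expect[\gamma^\tau\mid s_0=z]\,f(y).
\]
Both expectations are nonnegative and do not depend on $\theta_y$. It is therefore
enough to prove \eqref{relative} for $z=y$. Define
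\[
\chi_a=\Expect\Big[\sum_{t<\tau^+}\gamma^t\mathbf 1\{s_t=s\}\,\Big|\,s_0=y,a_0=a\Big]\ge0,
\qquad
\chi'_a=1-\Expect[\gamma^{\tau^+}\mid s_0=y,a_0=a]>0 .
\]
These do not depend on $\theta_y$ either. From
$f(y)=\sum_a\pi(a|y)\big(\chi_a+(1-\chi_a')f(y)\big)$ we obtain
\[
f(y)=\frac{\sum_ae^{\theta_{y,a}}\chi_a}{\sum_ae^{\theta_{y,a}}\chi'_a}.
\]
Adding $v$ to $\theta$ multiplies this ratio by a factor whose logarithm has
absolute value at most $\max_av_{y,a}-\min_av_{y,a}\le\|v\|_1$. This proves
\eqref{relative}.

\paragraph{Expansion.}
Let $x_{s,a}=\pi(a|s)\Adv^\pi(s,a)$ and $Z_s=\sum_a\pi(a|s)e^{v_{s,a}}$. Then
$\pi'(a|s)=\pi(a|s)e^{v_{s,a}}/Z_s$ and $\sum_ax_{s,a}=0$. So \eqref{pdl} gives
\[
V^{\pi'}(z)-V^\pi(z)=\sum_{s,a}\frac{m_z^{\pi'}(s)}{Z_s}\,x_{s,a}(e^{v_{s,a}}-1)
=\sum_{s,a}m_z^\pi(s)x_{s,a}v_{s,a}\,\phi_{s,a}.
\]
Here $\phi_{s,a}$ is the product of $m_z^{\pi'}(s)/m_z^\pi(s)$, $1/Z_s$ and
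$(e^{v_{s,a}}-1)/v_{s,a}$, where $0/0$ is read as $1$. Each of these three factors
lies in $[e^{-\|v\|_1},e^{\|v\|_1}]$. For $\|v\|_1\le1/6$ it follows that
$|\phi_{s,a}-1|\le e^{3\|v\|_1}-1\le4\|v\|_1$. By \eqref{grad}, the numbers
$m_z^\pi(s)x_{s,a}$ are the entries of $\nabla_\theta V^{\pi_\theta}(z)$, and the
lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:freedman}}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$\Expect_ke^{-tY_k}\le\exp(t^2\Expect_kY_k^2)$. Therefore
$\exp(-t\sum_kY_k-t^2\sum_k\Expect_kY_k^2)$ has expectation at most one, and
Markov's inequality gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}
If $\eta\iota>1$, then $\cE_\nu\ge5hG\ge h$ and there is nothing to prove. So
assume that $\eta\iota\le1$. We drop the index $l$, and write
$\pi_k,V_k,Q_k,\Adv_k,m^k$ for the quantities that belong to $\theta^k$. Put
\[
\sigma=G\eta,\qquad\mu=\sigma/A,\qquad x^k_{s,a}=\pi_k(a|s)\Adv_k(s,a).
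\]
We will use the relations
\[
\alpha G^2=\sigma,\qquad\alpha\sigma=\eta^2,\qquad\sigma\le G/8,\qquad
\sigma\iota\le G,\qquad h^2\le G/2,\qquad\omega\ge\log24>3 .
\]
Let $\xi^k=g^k-\Expect_kg^k$ be the noise and
$\zeta^k=\Expect_kg^k-\nabla_\theta F(\pi_{\theta^k})$ the bias. The lower bound on
$\eta$ and Assumption~\ref{as:est}(iii) give $\|\zeta^k\|_\infty\le\mu/4$. By
\eqref{grad}, the update is
\begin{equation}\label{update}
\theta^{k+1}_{s,a}-\theta^k_{s,a}
=\alpha\big(m_\rho^k(s)x^k_{s,a}+\mu-\sigma\pi_k(a|s)+\zeta^k_{s,a}+\xi^k_{s,a}\big).
\end{equation}
Since $\|\lambda\nabla R\|_1\le2\lambda\le G/4$, we also have
\begin{equation}\label{steplength}
\|\theta^{k+1}-\theta^k\|_1\le\tfrac54\eta\le\tfrac16 .
\end{equation}
Every block of the update sums to zero, and centering does not change the policy.
We may therefore assume that $\theta^k=\bar\theta^k$ for all $k$.

\paragraph{Step 1: the value of every state is almost monotone.}
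Fix a state $z$, and define
\[
D_k=\sum_sm_z^k(s)m_\rho^k(s)\|x_s^k\|_2^2,\qquad
X_k=\sum_sm_z^k(s)\|x_s^k\|_2,\qquad
c_k(z)=\sum_s\frac{m_z^k(s)}{m_\rho^k(s)} .
\]
Block $s$ of $\nabla V_k(z)$ is $m_z^k(s)x_s^k$. We take the inner product of
$\nabla V_k(z)$ with each term inside the parentheses in \eqref{update}.
\begin{itemize}
\item The first term gives $D_k$.
\item The constant $\mu$ gives zero, because $\sum_ax^k_{s,a}=0$.
\item The term $-\sigma\pi_k$ gives at least $-\sigma X_k$, because
$\|\pi_k(\cdot|s)\|_2\le1$.
\item The bias gives at least $-\sigma X_k/4$, because
$\|\zeta_s^k\|_2\le\sqrt A\,\mu/4\le\sigma/4$.
\item The noise gives $Y_k=\nabla V_k(z)^T\xi^k$.
\end{itemize}
We have $\|\nabla V_k(z)\|_\infty\le X_k$. So by Lemma~\ref{lem:expand} and
\eqref{steplength}, the linearization error is at most
$\frac{25}4\eta^2X_k=\frac{25}4\alpha\sigma X_k$. Altogether,
\[
V_{k+1}(z)-V_k(z)\ge\alpha\,(D_k-8\sigma X_k+Y_k).
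\]
For each $s$, the AM--GM inequality gives
$8\sigma\|x_s^k\|_2\le\frac12m_\rho^k(s)\|x_s^k\|_2^2+32\sigma^2/m_\rho^k(s)$. Hence
\begin{equation}\label{onestep}
V_{k+1}(z)-V_k(z)\ge\alpha\big(\tfrac12D_k+Y_k\big)-32\alpha\sigma^2c_k(z).
\end{equation}
The $Y_k$ are martingale differences, and
$|Y_k|\le\|\nabla V_k(z)\|_\infty\|\xi^k\|_1\le2h^2G\le G^2$. By
Assumption~\ref{as:est}(ii) and $m_z^k(s)\le h$,
\[
\Expect_kY_k^2\le\Expect_k\big(\nabla V_k(z)^Tg^k\big)^2
\le G^2\sum_s\frac{m_\rho^k(s)}h\,m_z^k(s)^2\|x_s^k\|_2^2\le G^2D_k .
\]
Fix $0\le i<j\le T$. Lemma~\ref{lem:freedman} with $t=1/(2G^2)$ shows that
$\sum_{k=i}^{j-1}(\frac12D_k+Y_k)\ge-2G^2\iota$ with probability at least
$1-e^{-\iota}$. In that case, summing \eqref{onestep} gives
\begin{equation}\label{monotone}
V_j(z)\ge V_i(z)-2\sigma\iota-32\alpha\sigma^2\sum_{k=i}^{j-1}c_k(z).
\end{equation}

\paragraph{Step 2: a drift inequality for each logit.}
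Fix $(s,a)$ and $0\le i<j\le T$. Assumption~\ref{as:est}(i) implies
$|g^k_{s,a}|\le G/2$, so $|\xi^k_{s,a}|\le G$. Assumption~\ref{as:est}(ii) gives
$\Expect_k(\xi^k_{s,a})^2\le G^2m_\rho^k(s)\pi_k(a|s)/h$. We apply
Lemma~\ref{lem:freedman} with $t=\alpha\iota\le1/G$. With probability at least
$1-e^{-\iota}$,
\[
\alpha\sum_{k=i}^{j-1}\xi^k_{s,a}\ge-1-\frac{\alpha\sigma\iota}h\sum_{k=i}^{j-1}m_\rho^k(s)\pi_k(a|s).
\]
Together with \eqref{update} and $\zeta^k_{s,a}\ge-\mu/4$, this gives
\begin{equation}\label{drift}
\theta^j_{s,a}-\theta^i_{s,a}\ge-1+\alpha\sum_{k=i}^{j-1}\Gamma_k(s,a),
\end{equation}
where
\[
\Gamma_k(s,a)=\tfrac34\mu+\pi_k(a|s)\Big[m_\rho^k(s)\Big(\Adv_k(s,a)-\frac{\sigma\iota}h\Big)-\sigma\Big].
\]
Steps 1 and 2 involve at most $(S+SA)T^2\le2SAT^2$ events. So with probability at
least $1-\delta$, both \eqref{monotone} and \eqref{drift} hold for all $z$, all
$(s,a)$ and all $0\le i\le j\le T$, the case $i=j$ being trivial. The rest of the
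proof is deterministic on this event, which does not depend on $\nu$.

\paragraph{Step 3: the logits stay in a bounded interval.}
We always have
\[
\Gamma_k(s,a)\ge\tfrac34\mu-\pi_k(a|s)(h^2+\sigma\iota+\sigma)\ge\tfrac34\mu-2G\pi_k(a|s).
\]
If $\theta^k_{s,a}<-\omega$, then \eqref{amgm} gives $\pi_k(a|s)\le\eta/(3A)$. In
that case $2G\pi_k(a|s)\le\frac23\mu$, and so $\Gamma_k(s,a)\ge0$.

Suppose that $\theta^j_{s,a}<-\omega$. Let $i\le j$ be the smallest index such that
$\theta^k_{s,a}<-\omega$ for all $i\le k\le j$. By hypothesis $i\ge1$, so
\eqref{steplength} gives $\theta^i_{s,a}\ge-\omega-\frac16$. By \eqref{drift},
$\theta^j_{s,a}\ge\theta^i_{s,a}-1\ge-\omega-2$.

Thus all logits are at least $-(\omega+2)$ throughout the phase. Each block sums to
zero, so they are also at most $(A-1)(\omega+2)$. Therefore
\begin{equation}\label{range}
\theta^j_{s,a}-\theta^i_{s,a}\le A(\omega+2)\qquad(0\le i\le j\le T).
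\end{equation}

\paragraph{Step 4: each window performs a Bellman update.}
Let
\[
W=\lceil3A^2\omega/\eta^2\rceil\le4A^2\omega/\eta^2,\qquad w(s)=\sigma\iota+\sigma/\rho(s).
\]
Consider a window $I=\{i,\dots,i+W-1\}$ with $0\le i\le T-W$. We claim that
\begin{equation}\label{witness}
\text{for every $(s,a)$ there is a $k\in I$ with }\Adv_k(s,a)<w(s).
\end{equation}
Suppose that this fails for some $(s,a)$. Since $m_\rho^k(s)\ge\rho(s)$ and
$h\ge1$, we then have $\Gamma_k(s,a)\ge\frac34\mu$ for all $k\in I$. As
$\alpha\mu=\eta^2/A$ and $\omega>3$, inequality \eqref{drift} gives
\[
\theta^{i+W}_{s,a}-\theta^i_{s,a}\ge\tfrac94A\omega-1>A(\omega+2).
\]
This contradicts \eqref{range}, and so proves \eqref{witness}.

Define the vector
$e_I=2\sigma\iota\mathbf 1+32\alpha\sigma^2\sum_{k\in I}c_k\in\reals^S$. By
\eqref{monotone}, every $k\in I$ satisfies $V_{i+W}\ge V_k-e_I$ and
$V_k\ge V_i-e_I$. Given $(s,a)$, choose $k$ as in \eqref{witness}. Then
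\begin{align*}
V_{i+W}(s)&\ge V_k(s)-e_I(s)\ \ge\ Q_k(s,a)-w(s)-e_I(s)\\
&\ge r(s,a)+\gamma\sum_{s'}p(s'|s,a)\big(V_i(s')-e_I(s')\big)-w(s)-e_I(s).
\end{align*}
The last expression does not involve $k$. We average it over
$a\sim\pi^\star(\cdot|s)$ and subtract the result from the Bellman equation of
$\pi^\star$. With $u_k=V^\star-V_k$, and with $P_\star$ the state transition matrix
of $\pi^\star$, this gives
\begin{equation}\label{bellman}
u_{i+W}\le\gamma P_\star u_i+e_I+\gamma P_\star e_I+w .
\end{equation}

\paragraph{Step 5: iterating over windows.}
Fix $\nu$, and let $\nu_j^T=\nu^T(\gamma P_\star)^j$. Then $\nu_j\ge0$,
$\|\nu_j\|_1=\gamma^j$ and $\sum_{j\ge0}\nu_j=h\,d_\nu^{\pi^\star}$. We claim that
for all $j$ and $k$,
\begin{equation}\label{coverage}
\nu_j^Tc_k\le h\kappa_\nu,\qquad\text{and}\qquad
\sum_{j\ge0}\sum_s\frac{\nu_j(s)}{\rho(s)}\le h\kappa_\nu .
\end{equation}
For the first inequality, $c_k(z)\le h/\rho_{\min}$ gives the bound
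$h/\rho_{\min}$. In addition, $\nu_j\le h\|d_\nu^{\pi^\star}/\rho\|_\infty\,\rho$
and $\rho^Tc_k=S$, which gives the bound $hS\|d_\nu^{\pi^\star}/\rho\|_\infty$. The
double sum equals $h\sum_sd_\nu^{\pi^\star}(s)/\rho(s)$, which obeys the same two
bounds.

Let $J=\lceil h\omega\rceil\le\frac43h\omega$. Then
\begin{equation}\label{JW}
\eta^2JW\le\tfrac{16}3A^2h\omega^2,\qquad\gamma^J\le e^{-\omega}\le\sigma .
\end{equation}
Suppose first that $JW\le K\le T$. We apply \eqref{bellman} to the windows
$I_j=\{K-(j+1)W,\dots,K-jW-1\}$ for $0\le j<J$. Using $u_{K-JW}\le h\mathbf 1$, then
\eqref{coverage}, and then \eqref{JW} with $\alpha\sigma=\eta^2$, we obtain
\begin{align*}
\nu^Tu_K&\le h\gamma^J+\sum_{j=0}^{J-1}\Big[(\nu_j+\nu_{j+1})^Te_{I_j}+\nu_j^Tw\Big]\\
&\le h\gamma^J+5h\sigma\iota+h\kappa_\nu\sigma+64\,\alpha\sigma^2JWh\kappa_\nu\\
&\le\sigma\Big(5h\iota+2h\kappa_\nu+\tfrac{1024}3\kappa_\nu A^2h^2\omega^2\Big)\ \le\ \cE_\nu .
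\end{align*}
The last step uses $A^2h\omega^2\ge36$. Since $JW\le6A^2h\omega^2/\eta^2$, this
proves \eqref{progress}. It also proves \eqref{noharm} for $K\ge JW$, because
$\nu^Tu_0\ge0$.

If $K<JW$, then \eqref{monotone} and the case $j=0$ of \eqref{coverage} give
\[
\nu^Tu_K\le\nu^Tu_0+2\sigma\iota+32\,\alpha\sigma^2JWh\kappa_\nu\le\nu^Tu_0+\cE_\nu .
\]
This proves \eqref{noharm} in the remaining case. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\omega_l=\log T_l$ and $\bar\eta_l=3A\sqrt h\,\omega_l/\sqrt{T_l}$, and define
\[
\cE_{l,\nu}=G\bar\eta_l\big(344\,\kappa_\nu A^2h^2\omega_l^2+5h\log(1/\delta)\big).
\]
Directly from this definition,
\begin{equation}\label{Efacts}
\cE_{l-1,\nu}\le\sqrt2\,\cE_{l,\nu}\quad(l\ge1),\qquad
h^2/\sqrt{T_l}\le\tfrac12\cE_{l,\nu}\quad(l\ge0).
\end{equation}
Call phase $l$ \emph{early} if $\bar\eta_l>1/(8S)$, and \emph{late} otherwise. All
phases with $T_l\le8$ are early.

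\paragraph{Bounds for one phase.}
We show that with probability at least $1-\delta$, for all $l$, all $\nu$ and all
$0\le k\le T_l$,
\begin{equation}\label{eachphase}
\gap_\nu(\theta^{l,k})\le\gap_\nu(\theta^{l,0})+\cE_{l,\nu},\qquad
\gap_\nu(\theta^{l,T_l})\le\cE_{l,\nu}.
\end{equation}
In an early phase, $\kappa_\nu\ge S$ implies $\cE_{l,\nu}\ge h$, so
\eqref{eachphase} is trivial.

In a late phase we apply Theorem~\ref{thm:phase} with $\eta=\eta_l=\bar\eta_l$,
$\omega=\omega_l$ and confidence parameter $\delta/T_l$. Its hypotheses hold for the
following reasons.
\begin{itemize}
\item We have $\eta_l\ge4A/(G\sqrt{T_l})$, because $3\omega_l\ge2\ge4/G$.
\item We have $\omega_l\ge\log(3/\eta_l)$, because $\eta_lT_l\ge3$. In particular,
$\omega_l>3$.
\item Post-processing gives $\pi_{\theta^{l,0}}(a|s)\ge1/(AT_l)$, so
$\bar\theta^{l,0}_{s,a}\ge-\omega_l$ by \eqref{amgm}.
\end{itemize}
Moreover, $6A^2h\omega_l^2/\eta_l^2=\frac23T_l$, so \eqref{progress} applies at
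$K=T_l$. Here $\iota=\log(2SA)+3\omega_l+\log(1/\delta)$, and
\[
5h\big(\log(2SA)+3\omega_l\big)\le5h(SA+3\omega_l)\le2\kappa_\nu A^2h^2\omega_l^2 .
\]
So the quantity $\cE_\nu$ of Theorem~\ref{thm:phase} is at most $\cE_{l,\nu}$. Since
$\sum_l\delta/T_l=\delta$, a union bound proves \eqref{eachphase}.

\paragraph{Joining the phases.}
By \eqref{pdl}, the post-processing step of phase $l$ changes the value of any
state by at most $h^2/T_l$. For $l\ge1$, \eqref{eachphase} and \eqref{Efacts}
therefore give
\[
\gap_\nu(\theta^{l,k})\le\cE_{l-1,\nu}+h^2/T_l+\cE_{l,\nu}\le3\,\cE_{l,\nu}.
\]
The final bound also holds for $l=0$, which is an early phase. If episode $n$ lies
in phase $l$, then Assumption~\ref{as:est}(iii) gives
$F(\pi_{\theta^n})-\hat F^n\le h\gamma^{H^l}\le T_l^{-1/2}$. Hence
$F^\star-\hat F^n\le4\cE_{l,\rho}$. By \eqref{index} and $12\sqrt2<17$,
\[
4\,\cE_{l,\nu}\le\frac{17AG\sqrt h\,\log(n+2)}{\sqrt{n+2}}
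\Big(344\,\kappa_\nu A^2h^2\log^2(n+2)+5h\log\frac1\delta\Big)
\le\frac{\Lambda_\nu(n,\delta)}{\sqrt{n+2}} .
\]
This proves the first bound in \eqref{main}. The second follows because
$\Lambda_\rho(n,\delta)$ increases with $n$ and
$\sum_{n=0}^N(n+2)^{-1/2}\le2\sqrt{N+2}$.

\paragraph{Almost sure rates.}
For fixed $\delta$, we have $\Lambda_\rho(n,\delta)/\log^3n\to C$. So both
$\limsup$ bounds hold with probability at least $1-\delta$. Neither the algorithm
nor $C$ depends on $\delta$, so they hold with probability one. The statement for
REINFORCE follows from Lemma~\ref{lem:reinforce}, which gives $G\le4h^2$ when
$B\le h$. \qed

\subsection{Proof of Corollary~\ref{cor:nopp}}
The proof of Theorem~\ref{thm:main} needs post-processing only to ensure that
$\bar\theta^{l,0}_{s,a}\ge-\log T_l$ in late phases. In those phases
$\eta_l/3\ge1/T_l$. All iterates are now centered, so it suffices to show that
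\begin{equation}\label{floor}
\exp(\theta^{l,k}_{s,a})\ge\eta_l/3\qquad\text{for all }l,k,s,a .
\end{equation}
This holds at $\theta^{0,0}=0$. The sequence $\eta_l$ is non-increasing, because it
equals $1/(8S)$ for $T_l\le8$ and $\log T/\sqrt T$ decreases for $T\ge8$. So
\eqref{floor} carries over from the end of one phase to the start of the next.

Within phase $l$, let $\pi=\pi_{\theta^{l,k}}$. Since $b=0$ and
$0\le\widehat Q_t\le h$, formula \eqref{score} gives
$g^{l,k}_{s,a}\ge-h^2\pi(a|s)$. Hence
\[
\theta^{l,k+1}_{s,a}-\theta^{l,k}_{s,a}
\ge\alpha^l\Big(\frac{G\eta_l}A-(h^2+G\eta_l)\pi(a|s)\Big)
\ge\alpha^lG\Big(\frac{\eta_l}A-\pi(a|s)\Big).
\]
If $\exp(\theta^{l,k}_{s,a})\le\eta_l$, the right-hand side is nonnegative by
\eqref{amgm}. Otherwise we use \eqref{steplength}, which needs only
Assumption~\ref{as:est}(i) and $\eta_l\le1/(8S)$. It gives
$\exp(\theta^{l,k+1}_{s,a})\ge e^{-1/6}\eta_l\ge\eta_l/3$. In both cases
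\eqref{floor} is preserved. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
We use the following result (\cite[Theorem 5.1]{auer}; see \cite[\S3.3]{bubeck} for
this form). There is an absolute constant $c_0>0$ such that, for $n\ge A\ge2$ and
any bandit algorithm, some instance with Bernoulli means $p_1,\dots,p_A$ has
expected pseudo-regret at least $c_0\sqrt{An}$ over $n$ rounds.

Given such means, consider the states $\{0,+,-\}$ with $\rho$ uniform. The states
$+$ and $-$ are absorbing, with rewards $1$ and $0$ respectively. In state $0$ the
reward is $0$, and action $a$ leads to $+$ with probability $p_a$ and to $-$
otherwise. Then
\[
F^\star-F(\pi)=\frac{\gamma h}3\Big(\max_ap_a-\sum_a\pi(a|0)p_a\Big).
\]
An algorithm for these MDPs defines a bandit algorithm as follows. When it selects
the policy $\pi$, pull an arm $a\sim\pi(\cdot|0)$ and draw $s_0\sim\rho$
independently. If $s_0=0$, use the arm and its outcome as the first action and the
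first transition. Otherwise discard them. The rest of the trajectory can be
simulated without knowing the means, and the simulated trajectory has the correct
law. Truncation can only lower the return. So $\Expect\,\regret(N)$ is at least
$\gamma h/3$ times the expected pseudo-regret over $N+1$ rounds, and we may take
$c=c_0/3$. \qed

\section{Mini-batch phased policy gradient method}
\begin{proof}[Proof of Corollary~\ref{cor:batch}]
By Lemma~\ref{lem:reinforce}, each of the $M$ estimates satisfies
Assumption~\ref{as:est}. By linearity and by convexity of norms and squares, so does
their average, with the same $G$. Theorem~\ref{thm:main} therefore applies, with $n$
counting updates. Each iterate is played at most $M$ times, and
$F^\star-\hat F^n\ge0$. Hence
\[
\regret(N;M)\le M\sum_{n=0}^{\lfloor N/M\rfloor}(F^\star-\hat F^n)
\le2M\Lambda_\rho(N,\delta)\sqrt{N/M+2}. \qedhere
\]
\end{proof}

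\section{Related work}\label{app:related}
Agarwal et al.\ \cite{akl} showed that approximate stationary points of the
log-barrier objective are nearly optimal, and deduced polynomial convergence with
exact gradients. The worst-case stochastic results in
\cite{zkob,yuan,ding,cesani} follow this route. Cesani et al.\ \cite{cesani} also
prove a $\tilde O(\epsilon^{-1})$ last-iterate bound for bandits. It depends on the
minimum reward gap and on a uniform bound on the second moment of the inverse
probability of the optimal arm. Dai et al.\ \cite{dai} prove high probability
last-iterate bounds for PPO-Clip with a related forward-KL regularizer. These
concern the regularized objective, and their constants can be exponential in the
inverse of the regularization weight. Labbi et al.\ \cite{labbi} obtain last-iterate
bounds that are exponential for the soft-max with entropy regularization and
polynomial for a Tsallis parametrization. In a different setting, Fiegel et al.\
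\cite{fiegel} use a vanishing log-barrier to obtain last-iterate rates in matrix
games with bandit feedback.

Without regularization, exact soft-max policy gradient converges at the rate
$O(1/n)$ \cite{mei20}, but it can need exponentially many iterations \cite{li}. Its
stochastic version converges almost surely in bandits \cite{mei23} and in
finite-horizon MDPs \cite{robertson}. In bandits it has logarithmic regret when the
step-size is small relative to the reward gap \cite{baudry,lattimore}.

Regret $\tilde O(\sqrt N)$ or sample complexity $\tilde O(\epsilon^{-2})$ is known
for other policy optimization methods. Examples are optimistic mirror descent with
an estimated model \cite{efroni}, Hessian-aided methods for Fisher-non-degenerate
policies \cite{fatkhullin}, and an actor-critic method with momentum whose analysis
involves the smallest probability of an optimal action along the run \cite{kumar}.
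The first of these needs no coverage assumption, and we do not claim to improve on
such algorithms. Our result is that the plain REINFORCE update reaches the same
exponent.

Several parts of our proof have precedents. The phased scheme, the post-processing
step, the truncated estimator and the bias computation in Lemma~\ref{lem:reinforce}
come from \cite{zkob}. State-wise monotonicity and the conservation of logit sums
were used in \cite{akl} to prove asymptotic convergence with exact gradients and no
regularization. Bounding logits from below, and then from above through their sum,
appears in recent bandit analyses \cite{baudry,lattimore}. Comparison with value
iteration is the classical way to analyze policy iteration, and Bhandari and Russo
\cite{bhandari} applied it to exact policy gradient methods with large steps. What
we add is the almost-monotonicity bound \eqref{monotone} under single-trajectory
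noise, and the window argument \eqref{witness}--\eqref{bellman} that turns it into a
rate.

\end{document}
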